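\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\oF}{\overline F}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}

\begin{document}

\title{Random Block Quotes in Large Dealer Markets\\ with Adverse Selection}
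\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dealers who compete in convex price schedules for an informed client may have no pure equilibrium, however many of them there are. We study the mixed equilibria that take its place. For log-concave client types with regular tails and any inventory cost, including zero, we construct symmetric equilibria for all large numbers $K$ of dealers that converge to Glosten's competitive book. We then characterize all symmetric equilibria that converge to this book and whose quotes do not cross the asset's mean. Their rescaled quotes accumulate at the solutions of a variational problem, whose value gives the dealers' rents. If an explicit weight function is hump-shaped with a nondegenerate peak, the limit is unique. Each dealer then posts one block at a random price, small blocks follow a power law with exponent $(\sqrt5-1)/2$, and market depth fluctuates at order $K^{-1/2}$.
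\end{abstract}

\section{Introduction}

A share offered at a given price is sold only to clients who have already exhausted all cheaper offers. Under perfect competition, its price is therefore the expected payoff of the asset given this event. This ``tail expectation'' rule of \citet{glosten94} is the standard description of a limit-order book under adverse selection.

Obtaining the rule from a game between finitely many dealers has proved harder. \citet{bmr00} derive an ODE for symmetric equilibrium schedules and show that its solutions approach Glosten's book. \citet{bb13} point out that these solutions need not be equilibria when adverse selection is weak, and that adding dealers does not remove the difficulty; see also \citet{bmr13}. \citet{hms21} show that inventory costs can partly make up for weak adverse selection, but their existence theorem still needs a lower bound on a combination of the two. These results leave open what dealers do when the ODE does not describe an equilibrium.

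This paper answers that question for large markets in the model of \citet{hms21}. Types are log-concave, and adverse selection is bounded from below only in the far tails. This covers all Gaussian specifications. We show that for every large number $K$ of dealers there is an exact symmetric equilibrium in mixed strategies, and that these equilibria converge to Glosten's book.

Our main result describes how the dealers share this book. It applies to every sequence of symmetric equilibria in which no dealer remains large and quotes do not cross the mean of the asset. In the limit, each dealer's depth, multiplied by $K$, is a random nondecreasing function that minimizes a quadratic cost, subject to having Glosten's book as its mean. The dealers' total rent is asymptotic to the minimal cost divided by $K$. The cost is built from one explicit weight function $b$. If $b$ decreases, then each dealer asymptotically supplies a fraction $1/K$ of the book, as the ODE predicts. Wherever $b'>0$, the limiting quotes are blocks at random prices, and market depth has Gaussian fluctuations of order $K^{-1/2}$. For hump-shaped $b$ with a nondegenerate peak, we solve the limit problem completely. For Gaussian types this gives an exact threshold between the two regimes.

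Mixed equilibria of related games are known. \citet{dennert93} and \citet{bg19} construct equilibria with zero rents in markets with noise traders, and those of \citet{bg19} converge to the competitive book. For pay-as-bid auctions without adverse selection, \citet{ahp13} characterize mixtures over horizontal and over partly increasing (``hockey-stick'') offers. Our limiting quotes have the latter shape. For discrete types, \citet{ams19} show that pure equilibria in convex tariffs typically fail to exist, and recover the competitive outcome through $\varepsilon$-equilibria. \citet{of26} study a game with one bid and one ask per dealer. To our knowledge, exact equilibria of the present model were not known beyond the range of the ODE, and the variational problem and its solution are new.

Mathematically, the difficulty is that payoffs are discontinuous and lack the single-crossing property behind the pointwise verification arguments of \citet{bb13} and \citet{hms21}. For existence, we use the ODE only in the tails and solve a constrained game on the remaining price range. We then show that ties do not occur and that the constraint does not bind. For the characterization, we combine a bound on the profit from one additional share with an identity for aggregate profits. Together they force each dealer's depth to be of order $1/K$.

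Section~\ref{s:client} describes the client's response to random quotes. Section~\ref{ss:comp} treats the competitive benchmark and the variational problem, and Section~\ref{ss:oli} contains the equilibrium results. The proofs are in the appendices.

\section{The Client's Problem}\label{s:client}

There are $K\ge2$ identical dealers and an asset with payoff $V$. The client has a signal $S$ about $V$, a position $M$ and an inventory cost $\gamma_c>0$. Her trades depend only on her type $Y=S-\gamma_cM$. The dealers have inventory cost $\gamma_d\ge0$. After a change of units we may take $\gamma_c=1$, and the dealers' cost becomes $c:=\gamma_d/\gamma_c$. Given schedules $P_1,\dots,P_K$, a client of type $y$ maximizes
\begin{equation}\label{eq:client}
y\sum_k n_k-\sum_kP_k(n_k)-\frac12\Big(\sum_kn_k\Big)^2,
\end{equation}
and dealer $k$ receives $P_k(n_k)-Vn_k-\frac c2n_k^2$. Let $f$, $F$ and $\oF$ be the density, distribution function and survival function of $Y$, and set
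\[
\mu:=E[V],\qquad g(y):=E[V\,|\,Y=y],\qquad T(y):=E[V\,|\,Y>y],\qquad h:=\oF/f .
\]
The following assumption is in force throughout.

\begin{assumption}\label{ass}
(a) The density $f$ is positive, log-concave and $C^1$, and $g$ is $C^1$ with $0<g'<1$.

(b) $\limsup_{|y|\to\infty}g'(y)<1$, $\ \liminf_{y\to\infty}(g+\oF/f)'(y)>0$, and $\liminf_{y\to-\infty}(g-F/f)'(y)>0$.
\end{assumption}

Part (a) holds if $S$ and $M$ are independent with positive log-concave densities and $V$ equals $S$ plus independent centered noise \citep[Propositions 3.1 and D.2]{hms21}. Part (b) only concerns the tails. It holds for all Gaussian primitives, since then $g'$ is constant and $h'(y)\to0$ as $y\to\infty$.

A \emph{price schedule} is a function $P(n)=\int_0^nP'$ with nondecreasing marginal prices $P'$, where $P'(0+)>-\infty$ and $P'(0-)<\infty$. An infinite marginal price means that the unit is not offered. These are the schedules of a limit-order book. Unlike the strictly convex schedules of \citet{hms21}, they may contain \emph{blocks}, that is, intervals on which $P'$ is constant and finite. The client breaks ties by a uniformly random ordering of the dealers, and does not buy and sell at the same price. A schedule is \emph{uncrossed} if $P'(0-)\le\mu\le P'(0+)$.

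We state everything for the ask side $n>0$. The bid side follows by changing the signs of $Y$ and $V$. The \emph{depth} of dealer $k$ and the market depth are
\[
Q_k(p):=\mathrm{Leb}\{n>0:P_k'(n)\le p\},\qquad Z(p):=\sum_kQ_k(p).
\]
Depth curves are nondecreasing, right-continuous and $[0,\infty]$-valued. With convergence at continuity points, they form a compact metrizable space.

Let $X(p)$ be the net quantity that the client takes from dealers $2,\dots,K$ before she turns to a unit offered by dealer 1 at price $p$. Suppose these rivals are uncrossed. For $p\ge\mu$, $X(p)$ lies between $\sum_{k\ge2}Q_k(p-)$ and $\sum_{k\ge2}Q_k(p)$. For $p<\mu$, $-X(p)$ is the quantity they bid for at prices above $p$. Define
\[
\psi(p,y):=\int_y^\infty(p-g)f=(p-T(y))\oF(y),\qquad \Psi(p,n,y):=\psi(p,y)-cn\oF(y),
\]
with the value zero for $y=\infty$.

\begin{lemma}\label{lem:payoff}
Suppose dealers $2,\dots,K$ quote random uncrossed schedules, and dealer 1 quotes a schedule $P$ such that $X$ is bounded below by a constant on $[P'(0+),\infty)$. Then dealer 1's expected payoff from sales is
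\[
\int_0^\infty R(P'(n),n)\dd n,\qquad\text{where } R(p,n):=E\big[\Psi(p,n,p+n+X(p))\big].
\]
\end{lemma}

This unit-by-unit representation is the one used for pure strategies by \citet{bb13}.

\section{The Dealers' Problem}\label{s:dealers}

\subsection{Competitive Case}\label{ss:comp}

\begin{lemma}\label{lem:T}
Let $\rho:=\sup g'<1$. Then $T'=(T-g)/h\in(0,\rho]$. The function $T$ has a unique fixed point $a$, we have $a>\mu$, and $T'$ is bounded away from zero on $[a,\infty)$.
\end{lemma}

In the book of \citet{glosten94}, every unit breaks even. Its best ask is $a$. The marginal type and the depth at a price $p\ge\mu$ are
\[
y_*(p):=\begin{cases}p,&p\le a,\\ T^{-1}(p),&p>a,\end{cases}\qquad D(p):=y_*(p)-p .
\]
The break-even condition does not say how this book is divided among dealers. That is governed by the weight
\[
b(p):=b_0(p)+c\oF(y_*(p)),\quad\text{where } b_0(p):=m(p,y_*(p)),\quad m(p,y):=(p-g(y))f(y).
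\]
This is the rate at which the profit on a unit offered at $p$ falls when the same dealer places more units ahead of it. For $p\ge a$ we have $b=(T'+c)\oF$, and since $hf'/f=-1-h'$,
\begin{equation}\label{eq:bprime}
b'(p)=-\frac{f}{T'}\,\big(g'+T'h'+c\big),
\end{equation}
with all functions evaluated at $y_*(p)$. Here $h'\le0$ by log-concavity. Thus $b$ increases where local adverse selection $g'$ and inventory costs are small compared with $T'|h'|$. The sufficient condition of \citet{hms21} amounts to $g'+h'+c\ge0$, which rules this out.

For a depth curve $N$, let $p_N(n):=\inf\{p:N(p)\ge n\}$ be the price of its $n$-th unit, and set $b(\infty):=0$. Consider the following problem over \emph{random} depth curves:
\begin{equation}\label{eq:LP}
\cC_*:=\inf\big\{E[\cC(N)]:\ E[N(p)]=D(p)\text{ for all }p\ge\mu\big\},\qquad \cC(N):=\int_0^\infty n\,b(p_N(n))\dd n .
\end{equation}
We have $\cC_*\le\cC(D)<\infty$. Minimizers exist by Theorems~\ref{thm:ex} and~\ref{thm:limit} below.

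\begin{proposition}\label{prop:LP}
(a) If $b$ is nonincreasing on $[a,\infty)$, then $N=D$ solves \eqref{eq:LP}. It is the only solution if $b$ is strictly decreasing.

(b) Suppose $b'>0$ on an open interval $I\subset(a,\infty)$. Then $\cC_*<\cC(D)$. Every solution $N$ almost surely offers either nothing or a single block in $I$, and $\Var N(p)>0$ for all $p\in I$.
\end{proposition}

When $b$ has a single hump, the problem can be solved completely. To state the result, we label a price $p\ge a$ by $x=D(p)$. The constraint then reads $E[N(x)]=x$, and the weight is $B:=b\circ D^{-1}$.

\begin{theorem}\label{thm:hump}
Suppose there is $\hat x>0$ such that $B'>0$ on $[0,\hat x)$, $B'<0$ on $(\hat x,\infty)$, and $B$ is $C^2$ near $\hat x$ with $B''(\hat x)<0$. Then there is a continuous decreasing function $\zeta$ on $[0,\hat x]$ with
\begin{equation}\label{eq:zeta}
\zeta'(x)=-\frac{(\zeta(x)-x)\,B'(x)}{2\,(B(x)-B(\zeta(x)))}\quad\text{for }x<\hat x,\qquad \zeta(\hat x)=\hat x,
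\end{equation}
for which the following holds. Set
\[
\Gamma(x):=\exp\Big(-\int_0^x\frac{\mathrm ds}{\zeta(s)-s}\Big),\qquad \ell(x):=\frac{\zeta(x)-x}{\Gamma(x)},
\]
and define $\Lambda$ by $\Lambda(\zeta(x))=\ell(x)$ for $x<\hat x$ and $\Lambda(x)=x$ for $x\ge\zeta(0)$. Let $\xi\in[0,\hat x)$ have survival function $\Gamma$. Then the solution of \eqref{eq:LP} is unique in law and given by
\begin{equation}\label{eq:path}
N(x)=\begin{cases}0,&x<\xi,\\ \ell(\xi),&\xi\le x\le\zeta(\xi),\\ \Lambda(x),&x>\zeta(\xi).\end{cases}
\end{equation}
Moreover,
\[
\cC_*=\frac12\zeta(0)^2B(0)+\int_{\zeta(0)}^\infty xB(x)\dd x,\qquad \lim_{u\downarrow0}\frac{\log \Pr[\ell(\xi)\le u]}{\log u}=\frac{\sqrt5-1}{2}.
\]
\end{theorem}

In words, a dealer posts one block at a random price, offers nothing over the following range of prices, and then joins a common curve. Cheaper blocks are larger. The exponent for small blocks does not depend on the primitives.

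\begin{example}\label{ex:gauss}
Let $S$ and $M$ be independent Gaussians. Write $\mu_M$ for the mean of $M$, $\mu_Y$ and $\sigma_Y^2$ for the mean and variance of $Y$, and $\beta=\Var(S)/\sigma_Y^2$. Let $\lambda$ be the standard normal hazard rate and $e(z):=\lambda(z)-z$. Then $\lambda'=\lambda e$, and $e$ falls from $\infty$ to $0$ with $e'<0$. With $z=(y-\mu_Y)/\sigma_Y$, we have $g'=\beta$, $T'=\beta\lambda e$ and $h'=-e/\lambda$, so that
\[
g'+T'h'+c=\beta\,(1-e(z)^2)+c .
\]
The best ask corresponds to the root of $z-\beta\lambda(z)=\gamma_c\mu_M/\sigma_Y$. Define $\hat z$ by $e(\hat z)^2=1+c/\beta$. Then Theorem~\ref{thm:hump} applies if
\[
\gamma_c\mu_M/\sigma_Y<\hat z-\beta\lambda(\hat z),
\]
and otherwise $b$ is strictly decreasing on $[a,\infty)$. For $c=0$, the condition is approximately $-\gamma_c\mu_M/\sigma_Y>0.481+0.519\,\beta$. Random blocks thus appear on the side of the market where hedging demand is strong, and they appear sooner when adverse selection is weak.
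\end{example}

\subsection{Oligopolistic Case}\label{ss:oli}

\begin{definition}
A \emph{symmetric equilibrium} is a law $\nu$ on price schedules such that $\nu$-almost every schedule maximizes a dealer's expected payoff against $K-1$ independent draws from $\nu$. It is \emph{uncrossed} if $\nu$-almost every schedule is uncrossed. A sequence of equilibria with $K\to\infty$ is \emph{fragmented} if $\max_kQ_k(p)\to0$ in probability for every $p$.
\end{definition}

Deviations need not be uncrossed. As in \citet{hms21}, we allow every deviation for which the client's problem remains solvable, and give it the payoff $-\infty$ if its negative part is not integrable. We write $Z_K$ for the market depth with $K$ dealers.

\begin{lemma}\label{lem:frag}
A sequence of uncrossed symmetric equilibria with $K\to\infty$ is fragmented if and only if $Z_K(p)\to D(p)$ in probability for all $p\ge\mu$. This is always the case if the equilibria are pure.
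\end{lemma}

\begin{theorem}\label{thm:ex}
Suppose Assumption~\ref{ass} holds and $c\ge0$. For every sufficiently large $K$ there is an uncrossed symmetric equilibrium, and these equilibria form a fragmented sequence. No given price carries a block with positive probability. Outside a bounded price range that does not depend on $K$, the quotes are deterministic and solve the ODE of \citet[Lemma 3.6]{hms21}.
\end{theorem}

Since ties have probability zero, these equilibria do not depend on the tie-breaking rule. We now come to the main result.

\begin{theorem}\label{thm:limit}
Suppose Assumption~\ref{ass} holds and $c\ge0$. Consider any fragmented sequence of uncrossed symmetric equilibria. Let $N_K:=KQ_1$, and let $\Pi_K$ be one dealer's expected payoff from sales. Then:
\begin{enumerate}
\item[(a)] $\int_a^q|E[Z_K(p)]-D(p)|\dd p=O(1/K)$ for every $q>a$;
\item[(b)] every subsequential limit in law $N$ of $N_K$ solves \eqref{eq:LP}, and $K^2\Pi_K\to\cC_*$;
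\item[(c)] along such a subsequence, the finite-dimensional distributions of $\sqrt K(Z_K-E[Z_K])$ converge to those of the centered Gaussian process with the covariance of $N$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
In the setting of Theorem~\ref{thm:limit}:
\begin{enumerate}
\item[(a)] If $b$ is strictly decreasing on $[a,\infty)$, then $N_K\to D$ in probability and $K\Var Z_K(p)\to0$.
\item[(b)] If $b'(p)>0$ for some $p>a$, then $\liminf K\Var Z_K(p)>0$. Moreover, for large $K$ no uncrossed symmetric equilibrium is pure.
\item[(c)] Under the assumptions of Theorem~\ref{thm:hump}, $N_K$ converges in law to \eqref{eq:path}.
\end{enumerate}
\end{corollary}

By Example~\ref{ex:gauss}, parts (a) and (c) together cover every Gaussian market.

\begin{remark}
We do not prove existence for small $K$. We also do not exclude further equilibria that are asymmetric, crossed, or not fragmented. The obstacle to excluding the last kind is that $\psi(p,\cdot)$ is not monotone. If the book is sufficiently random, a dealer might accept losses on early units in order to place later units beyond the types that cause losses.
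\end{remark}

\appendix

\section{Proofs for Section~\ref{s:client}}

\begin{proof}[Proof of Lemma~\ref{lem:payoff}]
The objective \eqref{eq:client} is concave. After a net purchase of $x$ units, the client values a further unit at $y-x$, and she takes units in the order of price and priority. Up to null sets, she therefore buys dealer 1's $n$-th unit exactly when $Y>P'(n)+n+X(P'(n))$. This unit contributes $P'(n)-V-cn$ to the dealer's payoff. Since $X$ is bounded below, both $n$ and $|P'(n)|$ are at most a constant times $1+|Y|$ on this event. Conditioning on $Y$ and applying Fubini's theorem gives the claim.
\end{proof}

\section{Proofs for Section~\ref{s:dealers}}

Below, $C,\delta,\eta$ are positive constants that do not depend on $K$ and may change from line to line. We use that $f$ has exponential tails and that $h$ is nonincreasing. Both are standard consequences of log-concavity \citep[Proposition D.1]{hms21}.

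\subsection{Proofs for Section~\ref{ss:comp}}

\begin{proof}[Proof of Lemma~\ref{lem:T}]
Differentiation gives $T'=(T-g)/h$. Integration by parts gives $(T-g)\oF=\int_y^\infty g'\oF$. Since $\int_y^\infty\oF=\int_y^\infty hf\le h(y)\oF(y)$, we get $0<T'\le\rho$. Hence $T$ has a unique fixed point, which exceeds $\mu$ because $T>\mu$. For large $y$, $f$ is nonincreasing on $[y,\infty)$. Then $\oF(y+t)\ge\oF(y)-tf(y)$, so $\int_y^\infty\oF\ge h(y)\oF(y)/2$ and $T'(y)\ge\frac12\inf_{[y,\infty)}g'$. This is bounded away from zero by Assumption~\ref{ass}(b) and $h'\le0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:LP}]
(a) Fubini's theorem gives $\cC(N)=\frac12\int_a^\infty(-b')N^2\dd p$. Now apply Jensen's inequality.

(b) Let $(n_1,n_2)$ be the units of a feasible $N$ that are priced in $I$. Draw $U$ uniformly from $(n_1,n_2)$ and move all these units to the price $p_N(U)$. This preserves $E[N]$. Given $N$, the expected cost changes by
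\[
\int_{n_1}^{n_2}\Big(\frac{n_1+n_2}2-n\Big)\,b(p_N(n))\dd n,
\]
which is negative unless $p_N$ is constant on $(n_1,n_2)$. This proves the first two claims. Suppose a solution satisfies $N(p)=D(p)$ almost surely for some $p\in I$. Following $N$ up to $p$ and an independent copy afterwards gives another solution. With positive probability it offers units in $I$ on both sides of $p$, which is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hump}]
\textbf{Step 1: The ODE.} Put $t=\hat x-x$ and $\zeta=\hat x+tk$. By Taylor's formula, \eqref{eq:zeta} becomes
\[
t\,\frac{\mathrm dk}{\mathrm dt}=\frac1{k-1}-k+o(1)\qquad\text{as }t\downarrow0,
\]
uniformly in $k\in[\frac32,2]$. The function $1/(k-1)-k$ is decreasing and vanishes at $\varphi:=(1+\sqrt5)/2\in(\frac32,2)$. For small $t_0$, solutions therefore cannot leave $[\frac32,2]$ as $t$ increases to $t_0$. A limit of solutions started at times $t_j\downarrow0$ gives a solution on $(0,t_0]$ with values in $[\frac32,2]$. It satisfies $k\to\varphi$ as $t\downarrow0$, because otherwise it would leave this interval as $\log t\to-\infty$.

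Continue this solution to larger $t$. On $[0,\hat x-t_0]$, both $B$ and $B'$ are bounded away from zero. If the gap $B(x)-B(\zeta)$ is small, then $\zeta$ lies in a compact subset of $(\hat x,\infty)$ and $\mathrm d\zeta/\mathrm dt$ is large, so the gap increases with $t$. The gap thus stays bounded away from zero, $\zeta$ grows at most exponentially, and the solution extends to $x=0$.

\step{Step 2: Feasibility.} As $t\downarrow0$, we have $\zeta-x\sim(1+\varphi)t$. Hence
\[
\log\Gamma\sim\frac{\log t}{1+\varphi},\qquad \log\ell\sim\frac{\varphi\log t}{1+\varphi}.
\]
Also $\ell'/\ell=\zeta'/(\zeta-x)<0$ and $\ell(0)=\zeta(0)$. So $\xi$ is well defined, and $\Lambda$ is an increasing bijection from $[\hat x,\infty)$ to $[0,\infty)$ once we set $\Lambda(\hat x)=0$. Since $\Pr[\ell(\xi)\le\ell(x)]=\Gamma(x)$, the exponent for small blocks is $1/\varphi$, as claimed.

The density of $\xi$ is $-\Gamma'=1/\ell$. Hence \eqref{eq:path} satisfies $E[N(x)]=x$ for $x\le\hat x$, and $E[N(\zeta(x))]=x+\Gamma(x)\ell(x)=\zeta(x)$. So $N$ is feasible.

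Let $\tilde B:=B\circ\Lambda^{-1}$, which is strictly decreasing. By \eqref{eq:zeta}, $(\ell^2B/2)'=\ell\ell'B(\zeta)$. Therefore
\begin{equation}\label{eq:equalcost}
\tfrac12\,\ell(x)^2B(x)=\int_0^{\ell(x)}n\tilde B(n)\dd n .
\end{equation}
Thus every path \eqref{eq:path} has the cost $\int_0^\infty n\tilde B(n)\dd n$. By \eqref{eq:equalcost} at $x=0$, this is the value stated for $\cC_*$.

\step{Step 3: Optimality and uniqueness.} The function $w(n):=\int_n^\infty\tilde B$ is positive, integrable and strictly convex. Define
\[
\alpha(x):=\min_{l>0}\Big\{\frac1l\int_0^lw+\frac l2B(x)\Big\}\ \ (x<\hat x),\qquad
\alpha(x):=\min_{n\ge0}\{w(n)+nB(x)\}\ \ (x\ge\hat x).
\]
Both objectives are strictly convex. The minimizers are $l=\ell(x)$, by \eqref{eq:equalcost}, and $n=\Lambda(x)$. The function $\alpha$ is nonnegative and integrable.

Take any depth curve $N$. Let $x(n)$ be the location of its $n$-th unit and $l:=N(\hat x-)$. For each offered unit $n>l$, we have $\alpha(x(n))-nB(x(n))\le w(n)$. Since $B(x(n))$ is nondecreasing on $(0,l)$,
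\[
\int_0^l\big(\alpha(x(n))-nB(x(n))\big)\dd n\le\int_0^l\Big(\alpha(x(n))-\frac l2B(x(n))\Big)\dd n\le\int_0^lw .
\]
Hence $\int\alpha\dd N\le\cC(N)+\int_0^\infty w$. If $\cC(N)<\infty$, equality holds exactly when $N$ is a path \eqref{eq:path} for some $\xi<\hat x$, or $N=\Lambda\mathbf 1_{[\hat x,\infty)}$. For feasible $N$, the left-hand side has expectation $\int_0^\infty\alpha$. The solutions of \eqref{eq:LP} are therefore the feasible laws carried by these paths. For any such law, the constraint on $[0,\hat x)$ forces $\xi$ to have density $1/\ell$, which has total mass one.
\end{proof}

\subsection{Preliminaries for Section~\ref{ss:oli}}

Let $\dot\Psi:=(\partial_n+\partial_y)\Psi=-m(p,y)+cnf(y)-c\oF(y)$, so that $\partial_nR(p,n)=E[\dot\Psi(p,n,p+n+X(p))]$. We have
\begin{equation}\label{eq:decay}
|\Psi|+|\dot\Psi|+|m|+\oF(y)\le Ce^{-\eta y}\qquad\text{for }p\ge\mu,\ n\ge0,\ y\ge p+n .
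\end{equation}
Since $\partial_y\psi=-m$, the function $\psi(p,\cdot)$ first decreases and then increases. By Lemma~\ref{lem:T}, for $p\ge\mu$,
\begin{equation}\label{eq:sign}
\psi(p,p+x)\text{ has the sign of }D(p)-x\text{ for }x>0,\qquad m(p,y)\le\rho\oF(y)\text{ if }p\le T(y).
\end{equation}
Suppose that $X(p)\to D(p)$ in probability as $K\to\infty$, uniformly on a compact interval $I\subset[\mu,\infty)$. Then, uniformly on $I\times[0,\infty)$,
\begin{equation}\label{eq:conv}
R(p,n)\to\Psi(p,n,y_*(p)+n),\qquad \partial_nR(p,n)\to\dot\Psi(p,n,y_*(p)+n).
\end{equation}
The first limit is negative if $n>0$ or $p<a$, and zero otherwise. The second equals $-b(p)$ at $n=0$.

Write $\pi:=p_Z$. The $x$-th unit of the merged book is sold when $Y>\pi(x)+x$. So the dealers' total profit from sales, before inventory costs, is
\begin{equation}\label{eq:G}
G(Z)=\int_0^\infty\psi(\pi(x),\pi(x)+x)\dd x .
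\end{equation}
By \eqref{eq:decay}, $G$ is bounded and continuous on uncrossed books.

Finally, fix $p_1>a$ such that $g'+h'>0$ on $[p_1,\infty)$. By \eqref{eq:bprime} and its version for $c=0$, both $b'$ and $b_0'$ are negative on $[p_1,\infty)$. Both $b$ and $b_0$ decay exponentially. On $(a,\infty)$, $D'$ is bounded and bounded away from zero.

\subsection{Proof of Theorem~\ref{thm:ex}}

We construct the ask side. The bid side is constructed in the same way and drawn independently. Choose $\bar p>p_1$ so large that, with $\bar x:=D(\bar p)$,
\begin{equation}\label{eq:pbar}
b(p)>b(\bar p)\quad\text{and}\quad\tfrac12\,b(p)\,(\bar x-D(p_1))^2>\bar x\int_a^\infty b\dd D\qquad\text{for all }p\in[a,p_1].
\end{equation}
All statements below are for large $K$, and $o(1)$ refers to $K\to\infty$.

\step{Step 1: The tail.} This step adapts the barrier and verification arguments of \citet{hms21}. For $y\ge a$, consider
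\[
hr'=\Big(1+\frac cK\Big)\frac{(K-1)r}{K-r}-\frac cK-g'-h'r .
\]
Fix $\rho'\in(\rho,1)$. The right-hand side is negative at $r=0$ and positive at $r=\rho'$. Solving backwards from points $y_j\to\infty$ and passing to a limit gives a solution on $[a,\infty)$ with $0<r<\rho'$. Define $\tau$ by $(1+c/K)\tau=g+cy/K+hr$. Then $\tau(y)\to\infty$ as $y\to\infty$, and
\[
\tau'=\frac{(K-1)r}{K-r}\in(0,\rho'),\qquad (\oF\tau)'=f\,(h\tau'-\tau)=-fg+O\big((1+|y|)f/K\big).
\]
Integrating over $(y,\infty)$ shows that $\tau\to T$ locally uniformly as $K\to\infty$.

For $p\ge\bar p$, set $\sigma(p):=(\tau^{-1}(p)-p)/K$ and $\bar n:=\sigma(\bar p)$. Then $\sigma$ increases to infinity, $K\sigma\to D$ locally uniformly, and $1+(K-1)\sigma'=1/r$. Hence
\begin{equation}\label{eq:ODE}
h(y)=\big(1+(K-1)\sigma'(p)\big)\big(p-c\sigma(p)-g(y)\big)\qquad\text{at }y=p+K\sigma(p).
\end{equation}
This is the ODE of \citet{hms21} for $P'=\sigma^{-1}$.

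Suppose the rivals' depths equal $\sigma$ on $[\bar p,\infty)$, with no block at $\bar p$. With $y=p+n+(K-1)\sigma(p)$, we then have
\[
\partial_pR(p,n)=f(y)\Big[h(y)-\big(1+(K-1)\sigma'(p)\big)\big(p-cn-g(y)\big)\Big].
\]
The bracket vanishes at $n=\sigma(p)$, and its $n$-derivative is at least $h'+g'>0$. So
\begin{equation}\label{eq:tail}
\partial_pR(p,n)\text{ has the sign of }n-\sigma(p)\text{ for }p\ge\bar p .
\end{equation}
Since $R(\infty,n)=0$, this also gives $R(\sigma^{-1}(n),n)>0$ for $n\ge\bar n$.

\step{Step 2: A constrained game.} Each dealer must offer the units $n>\bar n$ at the prices $\sigma^{-1}(n)$, and chooses nondecreasing prices in $[p_0,\bar p]$ for the units in $(0,\bar n)$.

The price $p_0\in(\mu,a)$ is chosen as follows. In the analogous game on the bid side, the total quantity bid above $\mu-1$ is bounded uniformly in $K$, whatever the dealers choose. Also $\psi(p,y)<(p-\mu)\oF(y)$. Treating $p\le\mu-1$ and $p\in[\mu-1,\mu]$ separately, we find $\delta_0>0$, independent of $K$ and $p_0$, with
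\begin{equation}\label{eq:cross}
R(p,n)\le-\delta_0\qquad\text{for }p\le\mu,\ n\le1 .
\end{equation}
Take $p_0$ so close to $a$ that $\psi(p_0,p_0)>-\delta_0$, that $b_0>0$ on $[p_0,\bar p]$, and that \eqref{eq:pbar} holds on $[p_0,p_1]$.

The strategy set $\cP$ of this game is compact in $L^1(0,\bar n)$. Let $J(P):=\int_0^{\bar n}R(P'(n),n)\dd n$ be the payoff from the free units. Let $\cP^\circ\subset\cP$ be the dense set of strategies with strictly increasing prices. Dealer 1's payoff is jointly continuous at every profile in which that dealer uses $\cP^\circ$, because then only countably many of that dealer's units are tied.

We approximate by finite games, as in \citet{dm86}. Take a dense sequence in $\cP^\circ$. The finite symmetric game on its first $j$ elements has a symmetric mixed equilibrium $\nu_j$ \citep{nash51}, with payoff $u_j$. For fixed $K$, pass to a subsequence with $\nu_j\to\nu$ weakly and $u_j\to u$. From now on the dealers draw independently from $\nu$. By the continuity just noted,
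\begin{equation}\label{eq:secure}
J(P)\le u\qquad\text{for all }P\in\cP^\circ .
\end{equation}

\step{Step 3: The book converges to $D$.} On $[p_0,\bar p]$, we have $\Var Z(p)\le K\bar n^2\to0$. Along a subsequence, $Z$ thus converges in probability to a deterministic curve $z$ with $z(p_0-)=0$ and $z(\bar p)=\bar x$. Put $\chi(x):=\psi(p_z(x),p_z(x)+x)$. Let $A_*$ be the supremum of $\psi(p,p+z(p))$ over the continuity points $p\in(p_0,\bar p)$ of $z$.

The total payoff $Ku$ is at most the expectation of the integral \eqref{eq:G} over $(0,K\bar n)$. This holds for each $\nu_j$, and passes to $\nu$ by continuity. On the other hand, we can apply \eqref{eq:secure} to strategies that place all free units near one continuity point. Therefore
\[
\bar xA_*\le\liminf Ku\le\int_0^{\bar x}\chi .
\]
Letting $p\uparrow\bar p$ shows that $A_*\ge0$, because $z(\bar p-)\le D(\bar p)$.

Since $\psi(p,\cdot)$ decreases and then increases, $\chi(x)$ is at most the larger of $\psi(p,p+z(p-))$ and $\psi(p,p+z(p))$, where $p=p_z(x)$. Both numbers are at most $A_*$. At the endpoints, this uses $\psi(p_0,p_0)<0$ and $\psi(\bar p,\bar p+\bar x)=0$. Hence $\chi=A_*$ almost everywhere. But $\chi(\bar x-)\le0$ by \eqref{eq:sign}. So $A_*=0$, and \eqref{eq:sign} gives $z=D$. By monotonicity, $Z\to D$ uniformly on $[p_0,\bar p]$ in probability, and \eqref{eq:conv} applies there.

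We record a consequence. Let $\cB_\varepsilon$ be the event that $\sum_{k\ge2}Q_k$ differs from $D$ by more than $\varepsilon$ somewhere on $[p_0,\bar p]$. Since $Q_k\le\bar n\to0$, on this event the same sum without dealer $k$ differs from $D$ by more than $\varepsilon/2$. The latter event is independent of $(P_1,P_k)$ and has probability $o(1)$. So, for any nonnegative functions $U_k$ of $(P_1,P_k)$,
\begin{equation}\label{eq:loo}
E\Big[\mathbf 1_{\cB_\varepsilon}\sum_{k\ge2}U_k\Big]\le o(1)\,E\Big[\sum_{k\ge2}U_k\Big].
\end{equation}

\step{Step 4: There are no ties, and $\nu$ is an equilibrium of the constrained game.} Let $X^-(p):=\sum_{k\ge2}Q_k(p-)$ and $\Delta(p):=\sum_{k\ge2}(Q_k(p)-Q_k(p-))$. Let $J^-$ be the payoff of a dealer who wins all ties, so that $X$ is replaced by $X^-$.

We first claim that $J^-\le u$ on $\cP$. If $P'>p_0$, we approximate $P'$ from strictly below within $\cP^\circ$ and use \eqref{eq:secure}. If $P$ offers $l>0$ units at $p_0$, we withdraw them and add $l$ units at $\bar p$. By \eqref{eq:conv}, each withdrawn unit earned $\psi(p_0,p_0)+o(1)$, where $\psi(p_0,p_0)<0$, and each new unit earns $o(1)$. Renumbering the other units costs at most $Cl\bar n$. So $J^-$ increases, and we are in the first case.

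Next, let $L:=E\int_0^{\bar n}\Delta(P_1'(n))\dd n$. By Skorokhod's representation, we may assume that the profiles drawn from $\nu_j$ converge almost surely to the profile drawn from $\nu$. Let $X_j(n)$ be the rivals' depth ahead of dealer 1's $n$-th unit in the $j$-th profile. For almost every $n$, its limit points lie in $[X^-,X^-+\Delta]$, evaluated at $P_1'(n)$. Let $d_j(n)$ be the projection of $X_j(n)-X^-$ onto $[0,\Delta]$. Counting pairs of units and using exchangeability,
\[
E\int_0^{\bar n}X_j\dd n=\frac{(K-1)\bar n^2}2=E\int_0^{\bar n}\Big(X^-+\frac\Delta2\Big)\dd n .
\]
Hence $E\int_0^{\bar n}d_j\dd n\to L/2$ as $j\to\infty$. Since $b_0>0$ on $[p_0,\bar p]$, there are $\varepsilon,\delta>0$ such that, with $p=P_1'(n)$ and $y=p+n+X^-(p)$,
\[
\Psi(p,n,y+d_j)-\Psi(p,n,y)\le-4\delta d_j+C\Delta\mathbf 1_{\cB_\varepsilon}.
\]
We integrate, let $j\to\infty$ and use \eqref{eq:loo}. This gives
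\[
u\le E[J^-(P_1)]-\delta L\le u-\delta L .
\]
Thus $L=0$, so no price carries a block with positive probability. It follows that $R$ is continuous on $[\mu,\infty)\times[0,\infty)$, that $J=J^-$, and that $\nu$-almost every strategy maximizes $J$ on $\cP$.

\step{Step 5: Single crossing near $\bar p$.} Let $\bar y:=y_*(\bar p)$ and $\theta:=1/h(\bar y)$. Suppose $p_K<\bar p$, $p_K\to\bar p$ and $n_K\to0$. We claim that
\begin{equation}\label{eq:sc}
n\mapsto e^{\theta n}\big(R(p,n)-R(p_K,n)\big)\text{ is strictly increasing on }[0,n_K]\text{ for all }p\in(p_K,\bar p].
\end{equation}
With $H:=\theta\Psi+\dot\Psi$, the derivative of this function is
\[
e^{\theta n}E\big[H(p,n,p+n+X(p))-H(p_K,n,p_K+n+X(p_K))\big].
\]
At $(\bar p,0,\bar y)$, we have $\partial_pH=\theta\oF-f=0$ and $\partial_yH=f\,(g'+T'h'+c)>0$. The increment of the last argument is $I:=p-p_K+\sum_{k\ge2}(Q_k(p)-Q_k(p_K))\ge p-p_K$. For small $\varepsilon$, the difference inside the expectation is thus at least $\delta I-CI\mathbf 1_{\cB_\varepsilon}$. Its expectation is positive by \eqref{eq:loo} and $\Pr[\cB_\varepsilon]\to0$.

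\step{Step 6: We have $R(p,\bar n)\le R(\bar p,\bar n)$ on $[p_0,\bar p]$.} Otherwise, along a subsequence, $R(\cdot,\bar n)$ has a maximizer $p_K<\bar p$ on this interval, and $p_K\to p'$. Consider the deviation from $P'$ to $P'\wedge p_K$ on $(0,\bar n)$. By Step 4, it almost surely does not raise $J$.

Suppose first that $p'=\bar p$. By \eqref{eq:sc}, $R(p,n)<R(p_K,n)$ for all $n<\bar n$ and $p\in(p_K,\bar p]$. So almost surely no free unit is priced above $p_K$. Then $X=(K-1)\bar n$ on $[p_K,\bar p]$, and on this interval $\partial_pR(p,\bar n)=(1-T'(\bar y))\oF(\bar y)+o(1)>0$. This contradicts the choice of $p_K$.

Now suppose that $p'<\bar p$. By the choice of $p_K$ and \eqref{eq:conv}, the deviation gains at least
\[
\int_{Q_1(p_K)}^{\bar n}(\bar n-n)\big(b(p')-b(P_1'(n))\big)\dd n-o(K^{-2}).
\]
By Jensen's inequality, uniformly in $q\in[p_0,\bar p]$,
\[
K^2E\int_{Q_1(q)}^{\bar n}(\bar n-n)\dd n\ge\tfrac12(\bar x-D(q))^2-o(1).
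\]
If $p'>p_1$, take any $q\in(p',\bar p)$. As $b$ decreases on $[p_1,\infty)$, $K^2$ times the expected gain is at least $\frac12(b(p')-b(q))(\bar x-D(q))^2-o(1)$. If $p'\le p_1$, it is at least
\[
\tfrac12b(p')(\bar x-D(p_1))^2-\bar x\int_a^\infty b\dd D-o(1).
\]
Both bounds are positive for large $K$, the second by \eqref{eq:pbar}. This is again a contradiction.

\step{Step 7: We have $R(p,n)\le\max\{0,R(\bar p,n)\}$ for $p\in[p_0,\bar p]$ and $n\ge\bar n$.} Suppose this fails at $(p_K,n_K)$ along a subsequence with $p_K\to p'$. Since $R(p_K,n_K)>0$, we have $n_K<\bar x$ by \eqref{eq:sign}, and then $n_K\to0$ by \eqref{eq:conv}. The difference $R(\bar p,n)-R(p_K,n)$ is nonnegative at $\bar n$ by Step 6, and negative at $n_K$. If $p'=\bar p$, this contradicts \eqref{eq:sc}. If $p'<\bar p$, it contradicts the fact that the $n$-derivative on $[0,n_K]$ is $b(p')-b(\bar p)+o(1)>0$.

\step{Step 8: Verification.} Let $P$ be an arbitrary schedule. Lemma~\ref{lem:payoff} applies, because the rivals' depth at each price is bounded.

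Consider first a unit $n>\bar n$. We have $R(p,n)\le0$ for $p<p_0$. Together with Step 7 and \eqref{eq:tail}, this shows that $\sigma^{-1}(n)$ maximizes $R(\cdot,n)$ over all prices.

Now let $n<\bar n$. Then $R(\cdot,n)$ decreases above $\bar p$ by \eqref{eq:tail}. On $[\mu,p_0]$ we have $X=0$, so $\partial_pR\ge(1-\rho)\oF>0$ by \eqref{eq:sign}. Below $\mu$, we have $R(p,n)\le-\delta_0<R(p_0,n)$ by \eqref{eq:cross}. So projecting $P'$ onto $[p_0,\bar p]$ does not lower the payoff from these units. The result lies in $\cP$, where $\nu$ is optimal by Step 4.

The same holds on the bid side, so we have a symmetric equilibrium. It is uncrossed, and the sequence is fragmented because $Q_k(p)\le\sigma(p\vee\bar p)=O(1/K)$. \qed

\subsection{Proofs of Lemma~\ref{lem:frag}, Theorem~\ref{thm:limit} and Corollary~\ref{cor}}

In an uncrossed equilibrium, a dealer can replace the ask side by any other ask side with prices at least $\mu$, without affecting the bid side. Almost every ask side in use is therefore optimal among these, and earns $\Pi_K\ge0$.

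\begin{lemma}\label{lem:entry}
In every uncrossed symmetric equilibrium, for all but countably many $p\ge\mu$,
\[
A_K(p):=E[\psi(p,p+Z_K(p))]\le Ce^{-\eta p}/K .
\]
\end{lemma}

\begin{proof}
Let $p$ be a price that almost surely carries no block. Let dealer 1 insert $\varepsilon$ additional units at $p$, which moves all later units back by $\varepsilon$. This is not profitable. Dividing by $\varepsilon$ and using \eqref{eq:decay}, we get
\[
R(p,Q_1(p))\le\int_{Q_1(p)}^\infty|\partial_nR(P_1'(n),n)|\dd n .
\]
Both sides vanish if $Q_1(p)=\infty$. Take expectations and sum over the dealers. The left-hand side becomes $KA_K(p)-cE[Z(p)\oF(p+Z(p))]$, and the last expectation is at most $\int_p^\infty\oF$. By \eqref{eq:decay}, the right-hand side is at most $E\int_{Z(p)}^\infty Ce^{-\eta(\pi(x)+x)}\dd x\le Ce^{-\eta p}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:frag}]
Suppose the sequence is fragmented, and fix $p$. If $\varepsilon_K\downarrow0$ slowly enough, then $Z_K(p)=\sum_kQ_k(p)\wedge\varepsilon_K$ with probability tending to one. The variance of this sum is at most $\varepsilon_K$ times its mean. So every subsequence has a further subsequence along which $Z_K$ converges in probability to a deterministic $[0,\infty]$-valued curve $z$. The same is trivially true for pure equilibria.

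Lemma~\ref{lem:entry} gives $\psi(p,p+z(p))\le0$ for almost every $p$, and hence $z\ge D$. By \eqref{eq:sign}, we then have $G(z)<0$ unless $z=D$. But $G(z)=\lim E[G(Z_K)]\ge0$, because $E[G(Z_K)]\ge K\Pi_K\ge0$. So $z=D$.

Conversely, suppose that $Z_K\to D$ in probability. As the $Q_k$ are i.i.d., $Q_1(p)\to0$ in probability, so \eqref{eq:conv} holds on every compact interval. With \eqref{eq:decay}, this gives
\[
\int_0^\infty\sup_{p\ge\mu}R(p,n)^+\dd n\to0 .
\]
If $Q_1(q)\ge\varepsilon$, then by \eqref{eq:conv} each unit in $[\varepsilon/2,\varepsilon]$ loses an amount bounded away from zero. For large $K$, such a schedule has a negative payoff and is not used. Hence
\begin{equation}\label{eq:small}
\varepsilon_K(q):=\operatorname{ess\,sup}Q_1(q)\to0\qquad\text{for every }q,
\end{equation}
and the sequence is fragmented.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
By the preceding proof, \eqref{eq:conv} and \eqref{eq:small} hold. Set
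\[
z_K:=E[Z_K]=E[N_K],\qquad d_K:=z_K-D,\qquad v_K:=\Var Z_K,\qquad W_K:=E[N_K^2]=Kv_K+z_K^2 .
\]
We have $v_K\le\varepsilon_Kz_K$ and $Z_K\to D$ in probability. Hence $d_K\to0$ and $v_K\to0$ locally uniformly. The fourth central moment of $Z_K$ is at most $\varepsilon_K^2v_K+3v_K^2$. So, locally uniformly,
\begin{equation}\label{eq:fourth}
E[(Z_K-D)^4]=o(v_K+d_K^2).
\end{equation}

\step{Step 1: An identity for aggregate profits.} Let $G_q(Z)$ be the part of \eqref{eq:G} that comes from units priced above $q$, and write $y(p):=p+Z(p)$. Insert
\[
\psi(\pi,\pi+x)=\psi(q,q+x)+\int_q^\pi\big(\oF(p+x)-m(p,p+x)\big)\dd p
\]
and apply Fubini's theorem. This gives
\[
G_q(Z)=\int_{y(q)}^\infty\psi(q,t)\dd t+\int_q^\infty\int_{y(p)}^\infty\big(\oF(t)-m(p,t)\big)\dd t\dd p .
\]
Subtract the same formula for $G_q(D)=0$. Since $y_*'=1+D'$ and $D'(p)\psi(p,y_*(p))=0$, we obtain
\begin{equation}\label{eq:identity}
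G_q(Z)=-\int_{y_*(q)}^{y(q)}\psi(q,t)\dd t+\int_q^\infty\Big(\kappa(p,y(p))+D'(p)\,\psi(p,y(p))\Big)\dd p,
\end{equation}
where
\[
\kappa(p,y):=-\int_{y_*(p)}^yf(t)\Big[h(t)-y_*'(p)\,(p-g(t))\Big]\dd t .
\]
The same formula holds for $G(Z)$, with $q=\mu$ and without the first term.

Let $y\ge p$. For $p<a$, we have $\kappa(p,y)\le0$ by \eqref{eq:sign}. For $p>a$, the bracket vanishes at $t=y_*(p)$. For $p\ge p_1$, its $t$-derivative is at least $h'+g'>0$ on $[p,\infty)$, so again $\kappa(p,y)\le0$. In between, $\kappa$ may be positive. For all $p>a$, however, $\partial_y^2\kappa(p,y_*(p))=b_0'(p)$.

\step{Step 2: Each dealer has size of order $1/K$.} Fix $p_2>p_1$ with $b_0(p_2)<\min_{[a,p_1]}b_0$, and let $q>p_2$. Taylor's formula and \eqref{eq:fourth} give, uniformly on $(a,q]$,
\[
E[\kappa(p,y(p))]=\big(\tfrac12b_0'+o(1)\big)(v_K+d_K^2),\qquad A_K=-b_0d_K+O(v_K+d_K^2).
\]
The second relation implies
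\begin{equation}\label{eq:bias}
|d_K|=O(|A_K|+v_K),\qquad\text{and hence}\qquad d_K^2=o(|A_K|+v_K).
\end{equation}
Lemma~\ref{lem:entry} gives $A_K\le2Ce^{-\eta p}/K-|A_K|$ almost everywhere. We insert these estimates into $0\le KE[G(Z_K)]$, using \eqref{eq:identity} and the fact that $\kappa\le0$ outside $[a,q]$. Since $\int_a^\infty|b_0'|D^2<\infty$, there is a constant $C_0$, independent of $q$, such that for large $K$
\begin{equation}\label{eq:energy}
\int_a^q\big(-b_0'-o(1)\big)W_K\dd p+\delta K\int_a^q|A_K|\dd p\le C_0 .
\end{equation}

The weight $-b_0'$ can be negative, but $W_K$ is nonnegative and nondecreasing. By the choice of $p_2$, we have $b_0(p)-b_0(p_2)\ge\delta(p_2-p)$ on $[a,p_2]$. So $\int_p^{p_2}(-b_0'-o(1))\ge0$ for all $p\in[a,p_2]$. By Fubini's theorem, the interval $[a,p_2]$ thus contributes a nonnegative amount to the first integral in \eqref{eq:energy}. On $[p_2,q]$, the weight is at least $|b_0'|/2$.

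It follows that $\int_{p_2}^q|b_0'|W_K\le2C_0$ and that $K\int_a^q|A_K|$ is bounded. As $q$ is arbitrary and $W_K$ is monotone, $W_K(p)$ is bounded in $K$ for every $p$. Now \eqref{eq:bias} gives (a).

\step{Step 3: High prices contribute little.} Consider a subsequence along which $N_K\to N$ in law. By the bound on $W_K$, we have $E[N]=D$. Since $D$ is continuous, $N$ is almost surely continuous at each given price.

Pass to a further subsequence along which $W_K\to W$ pointwise and $Kd_K^2\to0$ almost everywhere on $(a,\infty)$. The latter is possible by (a) and $d_K\to0$. Fatou's lemma gives $\int_{p_2}^\infty|b_0'|W<\infty$. Hence
\[
b_0(q)W(q)\le\int_q^\infty|b_0'|W\to0\qquad\text{as }q\to\infty .
\]
By \eqref{eq:fourth}, the first term in \eqref{eq:identity} has expectation $(\frac12b_0(q)+o(1))(v_K+d_K^2)$. For almost every $q>p_2$, Lemma~\ref{lem:entry} therefore yields
\begin{equation}\label{eq:omega}
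\limsup_KKE[G_q(Z_K)]\le\omega(q):=\tfrac12b_0(q)W(q)+Ce^{-\eta q},
\end{equation}
and $\omega(q)\to0$ as $q\to\infty$.

\step{Step 4: Comparison with other strategies.} Fix such a $q$, and set
\[
\cC^q(N):=\int_0^{N(q)}x\,b(p_N(x)\vee a)\dd x,\quad L_K:=E[\cC^q(N_K)],\quad \alpha_K:=K\int_{[\mu,q]}R(p,0)^+\dd z_K(p).
\]
The sequence $L_K$ is bounded. By \eqref{eq:conv}, uniformly for $p\in[\mu,q]$ and $n\le\varepsilon_K(q)$,
\[
R(p,n)\le R(p,0)^+-n\,\big(b(p\vee a)-o(1)\big).
\]
Indeed, for $p$ near or above $a$ this follows from $\partial_nR\to-b$. For $p$ below and away from $a$, $R$ is bounded above by a negative constant. Integrating along the equilibrium schedules and using \eqref{eq:omega}, we get
\begin{equation}\label{eq:upper}
K^2\Pi_K\le\alpha_K-L_K+\omega(q)+o(1).
\end{equation}

For a lower bound, let $\tilde N_K$ be any random depth curve with mean $z_K$ on $[\mu,q]$, and let $t>0$. Consider the deviation that offers $t\dd\tilde N_K(p)/K$ at the prices $p\le q$ with $R(p,0)>0$, and nothing else. Define
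\[
e_K(n):=\sup\big\{|\partial_nR(p,n')+b(p\vee a)|:\ n'\le n,\ p\in[\mu,q],\ R(p,0)>0\big\},
\]
with $\sup\emptyset=0$. These functions are uniformly bounded. Moreover $e_K(n_K)\to0$ whenever $n_K\to0$, because $R(p,0)>0$ forces $p\ge a-o(1)$. If the $x$-th unit of $\tilde N_K$ is kept, its rank in the deviation is at most $tx/K$. Hence
\begin{equation}\label{eq:lower}
K^2\Pi_K\ge t\alpha_K-t^2E[\cC^q(\tilde N_K)]-\tfrac12t^2E\big[\tilde N_K(q)^2\,e_K(t\tilde N_K(q)/K)\big].
\end{equation}

We use two choices. The first is $\tilde N_K=N_K$. Then the last term of \eqref{eq:lower} vanishes in the limit, by \eqref{eq:small} and the bound on $W_K$. For the second, let $\tilde N$ be feasible for \eqref{eq:LP} with finite expected cost, and set $\tilde N_K:=\tilde N\circ D^{-1}\circ z_K$, where $D^{-1}(0):=a$. This curve has mean $z_K$ and converges to $\tilde N$ almost surely. Also $\tilde N_K(q)\le\tilde N(q+1)\in L^2$ for large $K$. By dominated convergence, the last term of \eqref{eq:lower} again vanishes, and $E[\cC^q(\tilde N_K)]\to E[\cC^q(\tilde N)]\le E[\cC(\tilde N)]$.

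The first choice with $t=2$, together with \eqref{eq:upper}, shows that $\alpha_K$ and $K^2\Pi_K$ are bounded. Take a sequence of values $q\to\infty$ for which \eqref{eq:omega} holds. Along a diagonal subsequence, $\alpha_K\to\alpha(q)$, $L_K\to L(q)$ and $K^2\Pi_K\to\Pi$. For all $t>0$,
\begin{equation}\label{eq:sandwich}
\max\big\{\alpha(q)-\cC_*,\ t\alpha(q)-t^2L(q)\big\}\le\Pi\le\alpha(q)-L(q)+\omega(q).
\end{equation}

\step{Step 5: Conclusion.} The functional $\cC^q$ is nonnegative and almost surely continuous at $N$. By Fatou's lemma and \eqref{eq:sandwich},
\[
E[\cC^q(N)]\le L(q)\le\cC_*+\omega(q).
\]
Letting $q\to\infty$ shows that $N$ solves \eqref{eq:LP} and that $L(q)\to\cC_*$. Optimizing over $t$ in \eqref{eq:sandwich} gives $(\alpha(q)-2L(q))^2\le4L(q)\omega(q)$, so $\alpha(q)\to2\cC_*$. Then \eqref{eq:sandwich} yields $\Pi=\cC_*$. As the subsequence was arbitrary, this proves (b).

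For (c), fix $p$ and let $\delta:=\frac12\min_{[a,p\vee a]}b$. For $q\ge p$, the functional $\cC^q(N)-\delta N(p)^2$ is nonnegative. Applying Fatou's lemma to it gives
\[
\delta\Big(\limsup_KW_K(p)-E[N(p)^2]\Big)\le L(q)-E[\cC^q(N)],
\]
and the right-hand side tends to zero as $q\to\infty$. So $E[N_K(p)^2]\to E[N(p)^2]$, and the variables $N_K(p)^2$ are uniformly integrable. Finally, $\sqrt K(Z_K-z_K)$ is $K^{-1/2}$ times a sum of $K$ independent copies of $N_K-z_K$. The Lindeberg--Feller theorem gives (c).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
By Step 5 above, $K\Var Z_K(p)=\Var N_K(p)\to\Var N(p)$ along convergent subsequences. The claims about limits now follow from Theorem~\ref{thm:limit}(b), Proposition~\ref{prop:LP} and Theorem~\ref{thm:hump}. If $b'(p)>0$ and uncrossed pure symmetric equilibria existed for infinitely many $K$, they would form a fragmented sequence by Lemma~\ref{lem:frag}. Along it $\Var Z_K(p)=0$, which contradicts the first part of (b).
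\end{proof}

\end{document}
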